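\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\def\rf{\par\smallskip\noindent\hangindent\parindent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\head}[1]{\medskip\begin{center}{\bf #1}\end{center}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\begin{center}
{\Large\bf OPTIMAL CONFIDENCE INTERVALS IN REGRESSION CAN SHIFT AWAY FROM UNCERTAIN PRIOR INFORMATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Summary}

\noindent Take a normal linear regression model with unknown error variance and $m$ residual degrees of freedom. The interval of Kabaila \& Giri (2009) for a linear combination $\theta$ of the coefficients uses uncertain prior information that a second such parameter $\tau$ is zero. It minimizes a weighted expected length, with tuning parameter $\xi$, subject to coverage at least $1-\alpha$. It equals the standard interval when the $t$ statistic for $\tau$ exceeds a cutoff $d$ in magnitude. Kabaila \& Giri (2013) conjectured that nothing is lost if the centre is allowed to move only towards the estimate of $\theta$ obtained by assuming $\tau=0$. We disprove this conjecture for every $m$ and every non-zero correlation $\rho$ between the estimators of $\theta$ and $\tau$.

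Let $t$ be the two-sided Student critical value. We find the limit, as $\xi\to\infty$, of $\xi$ times the largest attainable gain, with and without the restriction on the centre. In this limit the restriction forfeits the whole gain if $|\rho|t<d\le2|\rho|t$, an explicit fraction of it if $2|\rho|t<d<3|\rho|t$, and none of it if $d\ge3|\rho|t$. A large cutoff does not make the conjecture true. For fixed $m$, $\rho\ne0$ and $\xi>0$, and all sufficiently small $\alpha$, the restriction causes a strictly positive loss, uniformly over $d\ge5|\rho|t$.

\head{1. Introduction}

A confidence interval can be made shorter, on average, at parameter values that are thought to be likely, while keeping its coverage at all parameter values. Pratt (1961) did this by minimizing a weighted average of the expected length. Kabaila \& Giri (2009) applied the idea to linear regression with uncertain prior information about a parameter other than the one of interest. We call their interval the KG interval. Related intervals have been developed for vector restrictions (Kabaila \& Tissera, 2014), known variance (Mainzer \& Kabaila, 2019) and general regression models (Kabaila \& Ranathunga, 2020). All are found by numerical optimization, so it is useful to know which restrictions on their shape are harmless.

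Let $\boldsymbol Y\sim N(\boldsymbol X\boldsymbol\beta,\sigma^2\boldsymbol I_n)$, where the known $n\times p$ matrix $\boldsymbol X$ has rank $p$, the parameters $\boldsymbol\beta$ and $\sigma^2$ are unknown, and $m=n-p\ge1$. We want an interval for $\theta=\boldsymbol a^T\boldsymbol\beta$. We suspect that $\tau=\boldsymbol c^T\boldsymbol\beta-t_0$ is zero. Here $t_0$ is a given number and $\boldsymbol a$, $\boldsymbol c$ are given linearly independent vectors. Write $\hat\Theta$ and $\hat\tau$ for the least squares estimators and $\rho\in(-1,1)$ for their correlation, which is known.

Kabaila \& Giri (2013) proved that, when $\rho=0$, the KG interval may be centred at $\hat\Theta$ without loss. In their Remark 5.2 they conjectured an extension to $\rho\ne0$, labelled (R2) and (R3) and supported by extensive computations. It says that the centre need only ever move from $\hat\Theta$ in the direction of the least squares estimator under the constraint $\tau=0$. We know of no earlier proof or disproof.

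We show that this extension is false. In Section 3 we solve the optimization problem asymptotically for a large tuning parameter, both with and without the restriction on the direction of movement. The cost of the restriction depends on the cutoff $d$ beyond which the interval reverts to the standard one, and it can be the entire gain. It is asymptotically negligible for large $d$, so one might hope that the conjecture holds once $d$ is large enough. In Section 4 we show that, at sufficiently high confidence levels, it fails for all large $d$.

The proofs use three existing ideas. The first is the optimality of the standard interval under a flat weight function (Kabaila \& Giri, 2009, Discussion 5.1; see also Kabaila, Giri \& Leeb, 2010). Our lower bounds start from a quantitative form of it. The second is to divide $\alpha$ unequally between the two tails (Puza \& O'Neill, 2006), in a way that depends on a statistic independent of the pivot (Yu \& Hoff, 2018; Hoff \& Yu, 2019). This gives the intervals of Section 3. The third, used for Section 4, comes from density estimation: kernels of high order can be built from Legendre polynomials and must take negative values (Tsybakov, 2009, Section 1.2).

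\head{2. Description of the KG interval and of the conjecture}

Let $\hat\sigma^2$ be the residual mean square and $W=\hat\sigma/\sigma$. Write $\mathrm{Var}(\hat\Theta)=\sigma^2v_{11}$ and $\mathrm{Var}(\hat\tau)=\sigma^2v_{22}$, and put $\gamma=\tau/(\sigma\sqrt{v_{22}})$ and $\hat\gamma=\hat\tau/(\hat\sigma\sqrt{v_{22}})$. Let $F_m$ and $f_m$ be the $t_m$ distribution function and density, and let $t=F_m^{-1}(1-\alpha/2)$. The intervals under study have endpoints
\[
\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\,b(\hat\gamma)\ \pm\ \sqrt{v_{11}}\,\hat\sigma\,s(|\hat\gamma|).
\]
Here $b$ is odd, $s$ is positive, both are measurable, and $b(x)=0$ and $s(|x|)=t$ for $|x|\ge d$. The cutoff $d$ is positive and finite. The standard interval has $b\equiv0$ and $s\equiv t$.

The coverage probability is a function $c(\gamma)$. We call $(b,s)$ {\sl valid} if $c(\gamma)\ge1-\alpha$ for all $\gamma$. Let $e(\gamma;s)$ be the expected length divided by that of the standard interval. For a tuning parameter $\xi>0$, the KG criterion is
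\[
\mathcal C(s)=\xi\int_{-\infty}^\infty\{e(\gamma;s)-1\}\,d\gamma+e(0;s)-1 .
\]
Put $q=m/2+1$ and $f_0(x)=(2\pi)^{-1/2}(1+x^2/m)^{-q}$. By Appendix B of Kabaila \& Giri (2013),
\begin{equation}\label{crit}
\mathcal C(s)=\frac1{t\,E(W)}\int_{-d}^d\{s(|x|)-t\}\{\xi+f_0(x)\}\,dx .
\end{equation}
We call $-\mathcal C(s)$ the {\sl gain} of the interval. The standard interval has gain 0.

The least squares estimator of $\theta$ under $\tau=0$ corresponds to $b(x)=\rho x$. The centre never moves in the opposite direction if
\begin{equation}\label{sign}
\rho\,b(x)\ge0\qquad\text{for all }x>0 .
\end{equation}
Let $\Gamma$ be the supremum of the gain over all valid $(b,s)$. Let $\Gamma_+$ be the supremum over those that also satisfy \eqref{sign}. Then $0\le\Gamma_+\le\Gamma$. We interpret absence of loss as equality of optimal values, as in Corollary 1 of Kabaila \& Giri (2013). The conjecture is then that $\Gamma_+=\Gamma$.

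\head{3. Cost of the sign restriction for a large tuning parameter}

Suppose that $\rho\neq0$, and define
\[
x_0=|\rho|\,t,\qquad \kappa=\frac{(m+2)t^2}{m+t^2},\qquad h(z)=f_0(z-x_0)-f_0(z+x_0).
\]
The function $h$ is odd, and is positive for $z>0$. Let $h_d(z)=h(z)$ for $|z|<d-x_0$ and $h_d(z)=0$ otherwise. Put $z_0=\max(3x_0-d,0)$.

\begin{theorem}
Fix $m\ge1$, $\alpha\in(0,1)$, $\rho\ne0$ and $d$, and let $\xi\to\infty$.
\begin{enumerate}
\item[(a)] We have
\[
\xi\,\Gamma\to\frac1{4\kappa E(W)}\int_0^\infty h_d^2(z)\,dz,\qquad
\xi\,\Gamma_+\to\frac1{4\kappa E(W)}\int_{z_0}^\infty h_d^2(z)\,dz .
\]
\item[(b)] Both limits are unchanged if $b$ and $s$ are required to be infinitely differentiable and to give $c(\gamma)=1-\alpha$ for all $\gamma$.
\item[(c)] Suppose that $\rho>0$ and $d>x_0$. If $(b_\xi,s_\xi)$ is valid and the ratio of its gain to $\Gamma$ tends to 1, then $\xi b_\xi$ converges in Lebesgue measure to
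\[
b_*(x)=\frac{t}{4\kappa}\{h_d(x-x_0)+h_d(x+x_0)\}.
\]
This function is strictly negative for $|d-2x_0|<x<x_0$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix B. The range of $x$ in (c) is non-empty exactly when $x_0<d<3x_0$. For these cutoffs, every asymptotically optimal interval moves away from the constrained estimator for some data. Since $z_0\ge d-x_0$ if and only if $d\le2x_0$, part (a) has the following immediate consequence.

\begin{corollary}
Fix $m$, $\alpha$, $\rho\ne0$ and $d>|\rho|t$. As $\xi\to\infty$, the ratio $\Gamma_+/\Gamma$ converges. Its limit is 0 if $d\le2|\rho|t$, lies strictly between 0 and 1 if $2|\rho|t<d<3|\rho|t$, and is 1 if $d\ge3|\rho|t$.
\end{corollary}

The thresholds have a simple informal explanation. Let $\rho>0$ and consider the function $b(x)+s(|x|)$ on the whole line. Coverage lost by lowering this function at $x$ has to be restored by raising it at the reflected point $2x_0-x$. Such a trade improves the criterion when $x<x_0$, because $f_0$ is then larger at $x$ than at $2x_0-x$. For $0<x<x_0$ we would therefore like to lower the function at both $x$ and $-x$. The trade at $-x$ is the more profitable, and this makes $b(x)$ positive. But that trade is available only if $2x_0+x<d$. If only the trade at $x$ is available, then $b(x)$ is negative.

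\head{4. Failure of the conjecture for all large cutoffs}

The cutoff of the KG interval is intended to be large. The next theorem shows that this does not rescue the conjecture. It applies to every positive value of the tuning parameter.

\begin{theorem}
Fix $m\ge1$, $\rho\ne0$ and $\xi>0$. There are constants $\alpha_0>0$ and $k_*<\infty$ such that
\[
\Gamma-\Gamma_+\ \ge\ \frac1{t\,(\log t)^{k_*}}\ >\ 0
\]
for all $\alpha\le\alpha_0$ and all $d\ge5|\rho|t$.
\end{theorem}

\noindent The proof is in Appendix C. Informally, the reason is as follows. When $\alpha$ is small, $t$ is large. The interval is shortened only for $\hat\gamma$ of order 1, which is a very narrow range on the scale of $t$. Part of the lost coverage is best restored near $\hat\gamma=2x_0$. A narrow bump there is expensive. It is cheaper to use a wider bump with the same low-order moments, and such a bump has negative side lobes.

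Because the bound is uniform in $d$, a single smooth interval outperforms the whole restricted class. The following corollary is proved in Appendix D.

\begin{corollary}
Fix $m$, $\rho\ne0$, $\xi>0$ and $\alpha\le\alpha_0$. There is a valid, infinitely differentiable pair $(b,s)$, with a finite cutoff, whose gain exceeds the supremum of $\Gamma_+$ over all finite cutoffs.
\end{corollary}

\head{5. Remarks}

\noindent{\sl Remark 5.1} \ \ The two examples cited in support of the conjecture both have $d>3|\rho|t$. In Example 1 of Kabaila \& Giri (2013), $m=1$, $\rho=\sqrt{2/3}$, $\alpha=0.05$ and $d=40$, and $3|\rho|t\approx31.1$. In the factorial example of Kabaila \& Giri (2009), $d=6$ and $3|\rho|t\approx4.2$. If $\alpha$ is changed to 0.025 in the first example, then $|\rho|t\approx20.8$. The cutoff $d=40$ then lies in the range where $\Gamma_+/\Gamma\to0$ as $\xi\to\infty$. Corollary 1 suggests choosing $d\ge3|\rho|t$ whenever \eqref{sign} is imposed.

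\medskip

\noindent{\sl Remark 5.2} \ \ The procedure in Appendix A of Kabaila \& Giri (2013) takes $b$ to be continuous and unimodal on $[0,d]$. A function that rises from $b(0)=0$ and then falls to $b(d)=0$ is non-negative. So, for $\rho>0$, our lower bounds on the cost of \eqref{sign} also apply to this requirement.

\medskip

\noindent{\sl Remark 5.3} \ \ Both theorems are asymptotic. We give no numerical value for $\alpha_0$, or for the size of $\xi$ needed in Corollary 1. The lower bound in Theorem 2 tends to 0 with $\alpha$, and we do not claim that this loss matters in practice. For a given level such as 0.95, with $d\ge3|\rho|t$ and finite $\xi$, we have not determined whether $\Gamma_+=\Gamma$. Nor do we compare optima within a spline family with prescribed knots.

\head{6. Conclusion}

The centring result of Kabaila \& Giri (2013) for $\rho=0$ does not extend, in the conjectured form, to any non-zero correlation. As $\xi\to\infty$ with $d>|\rho|t$, the sign restriction has negligible relative cost if and only if $d\ge3|\rho|t$. For fixed $\xi>0$ and small enough $\alpha$, it has a positive cost however large the cutoff.

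\head{Appendix A: Preliminary results}

Replacing $\tau$ by $-\tau$ changes the signs of $\rho$ and $b$. We may therefore assume, in all of the appendices, that $\rho>0$. Put $r=\sqrt{1-\rho^2}$. We consider only intervals with $\mathcal C(s)<\infty$. The letter $C$ denotes a positive constant that may change from line to line.

Let $G=(\hat\Theta-\theta)/(\sigma\sqrt{v_{11}})$, $H=\hat\tau/(\sigma\sqrt{v_{22}})$, $T=G/W$ and $S=(G^2+mW^2)^{1/2}$. The interval covers $\theta$ if and only if $|T-b(\hat\gamma)|\le s(|\hat\gamma|)$. The variables $T\sim t_m$, $S\sim\chi_{m+1}$ and $H-\rho G\sim N(\gamma,r^2)$ are independent. Hence
\begin{equation}\label{Q}
Q=\frac{\hat\gamma-\rho T}{\sqrt{m+T^2}}=\frac{H-\rho G}{S}\quad\text{is independent of }T .
\end{equation}
The density of $Q$ at $y$ is $E\{S\phi_r(Sy-\gamma)\}$, where $\phi_r$ is the $N(0,r^2)$ density. Define
\[
K_\gamma(y)=\frac{E\big[S\{\phi_r(Sy-\gamma)+\phi_r(Sy+\gamma)\}\big]}{2E(S)} .
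\]
This function is positive, bounded and even in $y$, and $\int K_\gamma(y)\,d\gamma=1$.

We use coordinates $(u,\eta)$ for $(\hat\gamma/t,T/t)$. Put $\lambda=m/t^2$, $d_1=d/t$ and
\[
y=y(u,\eta)=\frac{u-\rho\eta}{\sqrt{\eta^2+\lambda}},\qquad
\omega(\eta)=\Big(\frac{1+\lambda}{\eta^2+\lambda}\Big)^{q},\qquad
P(u)=\frac{f_0(tu)}{\xi}.
\]
Then $\omega(1)=1$ and $\omega'(1)=-\kappa$. We describe an interval by
\[
U(u)=\{b(tu)+s(t|u|)\}/t .
\]
Every measurable $U$ with $U(u)+U(-u)>0$, and with $U(u)=1$ for $|u|\ge d_1$, arises from exactly one pair $(b,s)$. Restriction \eqref{sign} says that $U(u)\ge U(-u)$ for $u>0$.

The coverage region is symmetric about the origin, and its upper half is
\[
A=\{(u,\eta):\eta>0,\ -U(-u)\le\eta\le U(u)\}.
\]
For the standard interval this is $A_0=\{0<\eta\le1\}$. Put $\Delta=\one_A-\one_{A_0}$. With double integrals taken over $\eta>0$, define
\[
D_A(\psi)=\iint\Delta\,\omega(\eta)\,\psi(|y|)\,du\,d\eta,\qquad
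R(A)=\iint\Delta\,\{1+P(u)\}\,du\,d\eta ,
\]
and let $M=D_A(1)$. Thus $D_A$ is integration against a finite signed measure on $[0,\infty)$.

The sections of $A$ at $u$ and $-u$ have total length $2s(t|u|)/t$. So \eqref{crit} gives
\begin{equation}\label{CR}
\mathcal C(s)=\xi\,t\,R(A)/E(W).
\end{equation}
By \eqref{Q}, the joint density of $(\hat\gamma/t,T/t)$ is a constant multiple of $\omega(\eta)E\{S\phi_r(Sy-\gamma)\}$. By symmetry, $c(\gamma)-(1-\alpha)$ is a positive constant multiple of $D_A(K_\gamma)$. So $A$ is valid if and only if $D_A(K_\gamma)\ge0$ for all $\gamma$, and in that case
\begin{equation}\label{M}
M=\int|D_A(K_\gamma)|\,d\gamma\ \ge0 .
\end{equation}

\begin{lemma}
(a) Let $0<a_1<a_2<a_3$. There are a complex neighbourhood of $[-a_1,a_1]$ and a constant $C$, neither depending on $\gamma$, such that $K_\gamma$ is analytic in this neighbourhood and satisfies $|K_\gamma|\le C\min_{[a_2,a_3]}K_\gamma$ there.

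(b) There is a constant $C=C(m,\rho)$ such that, for every finite signed measure $\nu$ on $[0,\infty)$ and every integer $k\ge0$,
\[
\Big|\int(1+y^2)^{-q}\Big(\frac{y^2}{1+y^2}\Big)^k d\nu(y)\Big|
\le C^{k+1}\int\Big|\int K_\gamma\,d\nu\Big|\,d\gamma .
\]
\end{lemma}

\begin{proof}
(a) Expand $\cosh(Sy\gamma/r^2)$ in the definition of $K_\gamma$ and integrate term by term. This gives
\[
K_\gamma(y)=(r^2+y^2)^{-q}\sum_{k\ge0}\pi_k(\gamma)\Big(\frac{y^2}{r^2+y^2}\Big)^k,
\qquad\text{with all }\pi_k(\gamma)\ge0 .
\]
Take a neighbourhood in which $\mathrm{Re}(r^2+y^2)>r^2/2$ and $|y^2/(r^2+y^2)|<a_2^2/(r^2+a_2^2)$, and compare the series term by term.

(b) For complex $\zeta$ put $v=(1-\zeta)^{-1}-r^2$. Choose $\zeta_0\in(0,1/2)$ so that $\mathrm{Re}\,v\ge\rho^2/2$ for $|\zeta|\le\zeta_0$. For these $\zeta$, the functions $n_v(\gamma)=(2\pi v)^{-1/2}e^{-\gamma^2/(2v)}$ are uniformly bounded. Gaussian convolution and the identity $E(Se^{-aS^2/2})=(1+a)^{-q}E(S)$ give
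\[
\Big(\frac{2\pi}{1-\zeta}\Big)^{1/2}\int K_\gamma(y)\,n_v(\gamma)\,d\gamma
=(1+y^2)^{-q}\Big(1-\frac{\zeta y^2}{1+y^2}\Big)^{-q}.
\]
Integrate against $\nu$ and apply Cauchy's estimate on $|\zeta|=\zeta_0$ to the coefficient of $\zeta^k$. The result follows because every Taylor coefficient of $(1-\zeta)^{-q}$ is at least 1.
\end{proof}

The next lemma measures the distance from $A$ to a reference set. Let $\eta_0(u)$ be an even measurable function with values in $[\eta_*,1]$, where $\eta_*>0$. Put $A^*=\{0<\eta\le\eta_0(u)\}$ and
\[
N=\iint|\one_A-\one_{A^*}|\;|\omega(\eta)-\omega(\eta_0(u))|\,du\,d\eta .
\]
We write $|\mathcal E|$ for the Lebesgue measure of a set $\mathcal E$.

\begin{lemma}
Let $0<\delta\le\eta_*/2$. Let $\G_\delta$ be the set of $u$ for which both $U(u)$ and $U(-u)$ are within $\delta$ of $\eta_0(u)$. Then
\[
|\G_\delta^c|\le CN/\delta^2,\qquad \int_{\G_\delta}(U-\eta_0)^2\,du\le CN,
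\]
and, for every measurable $\mathcal E\subset\mathbb R$,
\begin{equation}\label{strip}
\iint_{u\in\mathcal E}|\one_A-\one_{A^*}|\,(1+\omega)\,du\,d\eta\le C(\delta|\mathcal E|+N/\delta).
\end{equation}
Here $C$ depends only on $m$, $\eta_*$ and an upper bound for $\lambda$.
\end{lemma}

\begin{proof}
The function $\log\omega$ is decreasing on $(0,\infty)$, and its derivative is bounded away from 0 on $[\eta_*/2,2]$. Also $\omega(\eta_0)\ge1$. Hence
\[
|\omega(\eta)-\omega(\eta_0)|\ge C^{-1}\min(|\eta-\eta_0|,1)\{1+\omega(\eta)\}.
\]
Splitting the integral according to whether $|\eta-\eta_0|\le\delta$ gives \eqref{strip}. For $u\in\G_\delta$ the section of $A$ is $(0,U(u)]$, which gives the second bound.

Finally, suppose that $|U(u)-\eta_0|>\delta$. The section of $A$ at $u$ is an interval. It either misses $(\eta_0-\delta,\eta_0-\delta/2)$ or contains $(\eta_0+\delta/2,\eta_0+\delta)$. In both cases the integral over $\eta$ in $N$ is at least $\delta^2/C$. This gives the first bound.
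\end{proof}

\head{Appendix B: Proof of Theorem 1}

In this appendix, constants do not depend on $\xi$. Take $\eta_0\equiv1$, so that $A^*=A_0$. Since $\Delta(1-\omega)\ge0$,
\begin{equation}\label{dec1}
R(A)=M+N+\xi^{-1}\iint\Delta\,f_0(tu)\,du\,d\eta .
\end{equation}

\noindent{\sl Step 1: the limiting problem.} \ Consider valid sets $A$, along a sequence $\xi\to\infty$, with $\xi^2R(A)$ bounded above. Apply \eqref{strip} with $\mathcal E=(-d_1,d_1)$ and with $\delta$ a large constant multiple of $1/\xi$. This shows that the last term of \eqref{dec1} has magnitude at most $C\xi^{-2}+N/2$. Since $M\ge0$, both $M$ and $N$ are $O(\xi^{-2})$.

Now take $\delta=\xi^{-1/2}$ and put $w_\xi=\xi(U-1)\one_{\G_\delta}$. By Lemma 2, $w_\xi$ is bounded in $L^2$, $|\G_\delta^c|=O(\xi^{-1})$ and
\[
\iint_{u\notin\G_\delta}|\Delta|(1+\omega)\,du\,d\eta=O(\xi^{-3/2}).
\]
On $\G_\delta$ we have $\int_1^U(1-\omega)\,d\eta=\frac12\kappa(U-1)^2\{1+O(\delta)\}$. Therefore
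\begin{equation}\label{lower}
\xi^2R(A)\ge\mathcal F(w_\xi)+o(1),\qquad\text{where }\
\mathcal F(w)=\int\Big\{\frac\kappa2w^2(u)+w(u)f_0(tu)\Big\}du .
\end{equation}
Pass to a subsequence along which $w_\xi$ converges weakly, to $w$ say. Then $w$ vanishes outside $[-d_1,d_1]$ and $\liminf\xi^2R(A)\ge\mathcal F(w)$. For each $\gamma$,
\[
\xi D_A(K_\gamma)\to\int w(u)\,K_\gamma\Big(\frac{u-\rho}{\sqrt{1+\lambda}}\Big)du .
\]
Since $\xi M\to0$, \eqref{M} and Fatou's lemma show that the limit is 0 for almost every $\gamma$. By Lemma 1(b) and the Weierstrass theorem, the image of the measure $w(u)\,du$ under $u\mapsto|u-\rho|$ is zero.

In other words, $V(z)=w(\rho+z/t)$ is odd, up to a null set. It vanishes for $z>d-x_0$, and so for $|z|>d-x_0$. Hence
\begin{equation}\label{quad}
\mathcal F(w)=\frac1t\int_0^\infty(\kappa V^2-h_dV)\,dz\ \ge\ -\frac1{4\kappa t}\int_0^\infty h_d^2\,dz,
\end{equation}
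with equality only if $V=h_d/(2\kappa)$.

\medskip

\noindent{\sl Step 2: the sign restriction.} \ Suppose also that \eqref{sign} holds. The set $\G_\delta$ is symmetric, so $w_\xi(u)\ge w_\xi(-u)$ for $u>0$. The weak limit inherits this inequality. Putting $u=(x_0-z)/t$, we obtain $V(z)\le V(2x_0-z)$ for almost every $z\in(0,x_0)$.

If $0<z<\min(z_0,d-x_0)$, then $z<x_0$ and $2x_0-z>d-x_0$. So $V\le0$ almost everywhere on $(0,z_0)$. The integrand $\kappa V^2-h_dV$ is non-negative there, and thus
\begin{equation}\label{quadplus}
\mathcal F(w)\ge-\frac1{4\kappa t}\int_{z_0}^\infty h_d^2\,dz .
\end{equation}
By \eqref{CR}, \eqref{quad} and \eqref{quadplus}, the upper limits of $\xi\Gamma$ and $\xi\Gamma_+$ do not exceed the values stated in (a).

\medskip

\noindent{\sl Step 3: intervals that attain the bounds.} \ When a bound is 0, the standard interval attains it. So assume that $d>x_0$. Let $\chi$ be an even, infinitely differentiable function with values in $[0,1]$ and compact support in $\{|z|<d-x_0\}$. Put $V=h\chi/(2\kappa)$. For large $\xi$, define
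\[
g_+(y)=F_m^{-1}\Big\{1-\frac\alpha2+\frac{t f_m(t)}{\xi}\,V\big(y\sqrt{m+t^2}\big)\Big\}.
\]
Since $V$ is odd, $F_m\{g_+(y)\}-F_m\{-g_+(-y)\}=1-\alpha$ for all $y$. By \eqref{Q}, the event
\begin{equation}\label{event}
-g_+(-Q)\le T\le g_+(Q)
\end{equation}
has probability exactly $1-\alpha$ for every $\gamma$.

We check that this is the coverage event of an interval of the required form. The derivative $g_+'$ is $O(1/\xi)$ and vanishes outside a fixed compact set. Also $\partial y/\partial\eta$ is bounded when $y$ is bounded. So the derivative of $g_+\{y(u,\eta)\}$ with respect to $\eta$ is $O(1/\xi)$, uniformly on $\mathbb R^2$. For large $\xi$, the inequality $t\eta\le g_+\{y(u,\eta)\}$ is therefore equivalent to $\eta\le U(u)$, where $U$ is infinitely differentiable. By symmetry, \eqref{event} becomes $-U(-u)\le\eta\le U(u)$.

The same derivative bound gives $|tU(u)-g_+\{y(u,1)\}|\le C|U(u)-1|/\xi$. Hence, uniformly in $u$,
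\begin{equation}\label{mult}
U(u)-1=\xi^{-1}V(tu-x_0)\{1+O(1/\xi)\}.
\end{equation}
In particular, $U(u)=1$ for $|u|\ge d_1$. The coverage is exact, so $M=0$. Now \eqref{dec1} and \eqref{mult} give
\[
\xi^2R(A)\to-\frac1{4\kappa t}\int_0^\infty h^2\,(2\chi-\chi^2)\,dz .
\]
Letting $\chi$ approach the indicator of $\{|z|<d-x_0\}$ proves (a) and (b) for $\Gamma$.

For $\Gamma_+$ we may assume that $d>2x_0$. The reflection of $(z_0,x_0)$ about $x_0$ then lies in $(x_0,d-x_0)$. So the indicator of $\{z_0<|z|<d-x_0\}$ can be approached, almost everywhere, by functions $\chi$ as above that vanish near $x_0$ and satisfy $\chi(x_0+x)\ge\chi(x_0-x)$ for $0<x<x_0$. By \eqref{mult},
\[
2\xi\,b(x)/t=V(x+x_0)\{1+O(1/\xi)\}+V(x-x_0)\{1+O(1/\xi)\}.
\]
For $x>0$ both terms are non-negative, unless $x<x_0$ and $\chi(x_0-x)>0$. Such $x$ are bounded away from 0, and therefore so is
\[
h(x_0+x)-h(x_0-x)=f_0(2x_0-x)-f_0(2x_0+x)>0 .
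\]
For large $\xi$ the first term then dominates the second. Thus \eqref{sign} holds, which proves (a) and (b) for $\Gamma_+$.

\medskip

\noindent{\sl Step 4: proof of (c).} \ For asymptotically optimal intervals, $\xi^2R(A)$ tends to the right-hand side of \eqref{quad}. So every weak limit point of $w_\xi$ equals $w_*(u)=h_d(tu-x_0)/(2\kappa)$. By \eqref{lower}, $\limsup\|w_\xi\|_2\le\|w_*\|_2$. Hence $w_\xi\to w_*$ in $L^2$.

On $\G_\delta$ we have $\xi b_\xi(tu)=t\{w_\xi(u)-w_\xi(-u)\}/2$, and $|\G_\delta^c|\to0$. This proves convergence in measure to $b_*$. If $|d-2x_0|<x<x_0$, then $h_d(x+x_0)=0$ and $h_d(x-x_0)=-h(x_0-x)<0$. \qed

\head{Appendix C: Proof of Theorem 2}

Put $\epsilon=1/t$ and $L=\log t$. Then $\lambda=m\epsilon^2$, $d_1\ge5\rho$, and $\epsilon\to0$ as $\alpha\to0$. All statements are for sufficiently small $\epsilon$. We write $\Ot(B)$ for a quantity of magnitude at most $L^kB$, for some constant $k$. Constants, and the threshold for $\epsilon$, may depend on $m$, $\rho$, $\xi$ and on the fixed test functions and exponents chosen below. They never depend on $d$, on $\gamma$ or on the interval.

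We use two standard facts about the Chebyshev series of a function on a fixed compact interval, truncated at degree $k$ (Trefethen, 2013, Chapters 7 and 8).
\begin{enumerate}
\item[(F1)] If the function is infinitely differentiable, the uniform error is $O(k^{-j})$ for every $j$.
\item[(F2)] If the function is analytic and bounded by $B$ in a fixed complex neighbourhood of the interval, the error in the $C^1$ norm is at most $CBe^{-k/C}$.
\end{enumerate}
The $C^1$ bound follows from the geometric decay of the coefficients, since the $k$th Chebyshev polynomial has derivative at most $k^2$ in magnitude on $[-1,1]$.

\medskip

\noindent{\sl Step 1: decomposition of the criterion.} \ Define $\eta_0(u)>0$ by $\omega(\eta_0)=1+P(u)$ for $|u|<d_1$, and put $\eta_0=1$ elsewhere. For $|u|<d_1$ we have $\eta_0^2=(1+\lambda)(1+P)^{-1/q}-\lambda$. So $\eta_0$ is bounded away from 0, and $P/C\le1-\eta_0\le CP$ on this range. With $A^*$ and $N$ as in Lemma 2, every interval satisfies
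\begin{equation}\label{dec2}
R(A)=R_0+M+N,\qquad R_0=\iint(\one_{A^*}-\one_{A_0})(1+P-\omega)\,du\,d\eta .
\end{equation}

Let $\Z=\{|u|\le\epsilon^{1/2}\}$. Since $P(u)\le C(1+|u|/\epsilon)^{-3}$,
\begin{equation}\label{tail}
\sup_{\Z^c}P=O(\epsilon^{3/2}),\qquad\int_{\Z^c}P\,du=O(\epsilon^2).
\end{equation}
Define
\[
\ell_0(\psi)=\int_{\Z}\int_{\eta_0(u)}^1\omega(\eta)\,\psi(|y|)\,d\eta\,du,\qquad \mu=\ell_0(1)/\epsilon .
\]
Then $1/C\le\mu\le C$, and $|y|=\rho+O(\epsilon^{1/2})$ throughout the region of integration.

\medskip

\noindent{\sl Step 2: restoring lost coverage.} \ Let
\[
I_0=[0,15\rho/4],\qquad I_1=\rho+I_0,\qquad I_2=(-5\rho,-4\rho).
\]
Both $I_1$ and $I_2$ lie in $(-d_1,d_1)$ and are disjoint from $\Z$.

\begin{lemma}
Let $A$, with boundary function $U$, be an interval that need not be valid. Let $\G$ be a measurable set on which $|U(u)-1|$ and $|U(-u)-1|$ are at most $2\epsilon^{1/2}$. Suppose that
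\[
|(I_1\cup I_2)\setminus\G|=\Ot(\epsilon),\qquad\int_{\G\cap I_1}|U-1|\,du=\Ot(\epsilon).
\]
Let $\ell$ be a linear functional on $C^1(I_0)$ of norm at most $\beta$, where $\beta=O(\epsilon)$. Then there is an interval $A'$, with the same cutoff, such that
\[
D_{A'}(K_\gamma)\ge D_A(K_\gamma)+\ell(K_\gamma)\ \text{ for all }\gamma,\qquad
R(A')\le R(A)+\ell(1)+\Ot(\beta\epsilon).
\]
\end{lemma}

\begin{proof}
Let $K_\gamma^*$ be the minimum of $K_\gamma$ on $[9\rho/2,7\rho]$. By Lemma 1(a), $|K_\gamma|\le CK_\gamma^*$ in a complex neighbourhood of $[-4\rho,4\rho]$. So also $|K_\gamma'|\le CK_\gamma^*$ on that interval.

Let $\Pi_0,\Pi_1,\dots$ be the orthonormal Legendre polynomials on $I_0$, and put
\[
\Lambda=\sum_{k\le L^2}\ell(\Pi_k)\,\Pi_k .
\]
Since $\|\Pi_k\|_{C^1}\le C(k+1)^{5/2}$, we have $\sup_{I_0}|\Lambda|=\Ot(\beta)$. Also $\int_{I_0}\Lambda\Pi\,dy=\ell(\Pi)$ for every polynomial $\Pi$ of degree at most $L^2$. Applying (F2) to $K_\gamma$ gives
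\[
\int_{I_0}\Lambda K_\gamma\,dy=\ell(K_\gamma)+\Ot(\beta\epsilon)K_\gamma^* .
\]

Add $\Lambda(u-\rho)$ to $U(u)$ on $\G\cap I_1$. Add a constant $\beta'\ge0$, with $\beta'=\Ot(\beta\epsilon)$, to $U(u)$ on $\G\cap I_2$. At these points $U(u)$ and $U(-u)$ stay close to 1. So we obtain an interval $A'$, and only the upper ends of the corresponding sections of $A$ move. The first modification changes $D_A(K_\gamma)$ by
\[
\int_{\G\cap I_1}\Lambda(u-\rho)\Big\{K_\gamma(u-\rho)+O\big(|U-1|+\sup_{I_0}|\Lambda|+\epsilon^2\big)K_\gamma^*\Big\}du ,
\]
which equals $\ell(K_\gamma)+\Ot(\beta\epsilon)K_\gamma^*$. The second adds a region on which $9\rho/2\le|y|\le7\rho$, so it increases $D_A(K_\gamma)$ by at least $\beta'K_\gamma^*/C$. A suitable $\beta'$ therefore gives the first conclusion. The change in $R$ is
\[
\int_{\G\cap I_1}\Lambda(u-\rho)(1+P)\,du+O(\beta')=\ell(1)+\Ot(\beta\epsilon).\qedhere
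\]
\end{proof}

Let $R_{\inf}$ be the infimum of $R$ over valid intervals. Consider the interval with $U=\eta_0$ on $\Z$ and $U=1$ elsewhere. It has $D_A=-\ell_0$ and, by \eqref{tail}, $N=O(\epsilon^{7/2})$. Apply Lemma 3 with $\G=\Z^c$ and $\ell=\ell_0$. The resulting interval is valid, and \eqref{dec2} gives
\begin{equation}\label{Rinf}
R_{\inf}\le R_0+\Ot(\epsilon^2).
\end{equation}

\noindent{\sl Step 3: consequences of near-optimality.} \ From now on, let $A$ be valid, satisfy \eqref{sign}, and have $R(A)\le R_{\inf}+\epsilon^2$. By \eqref{M}, \eqref{dec2} and \eqref{Rinf}, both $M$ and $N$ are $\Ot(\epsilon^2)$. Define
\[
\G=\G_{\epsilon^{1/2}}\setminus\Z,\qquad w=\epsilon^{-1}(U-1)\one_{\G},\qquad
\langle\psi\rangle=\int w(u)\,\psi(u-\rho)\,du .
\]
By Lemma 2 and \eqref{tail}, there is a positive integer constant $k_0$ such that
\begin{equation}\label{good}
|\Z^c\setminus\G|=\Ot(\epsilon),\qquad|\G^c|=O(\epsilon^{1/2}),\qquad\|w\|_2\le L^{k_0}.
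\end{equation}

On $\G^c$, write $\Delta=(\one_A-\one_{A^*})+(\one_{A^*}-\one_{A_0})$. Bound the first part by \eqref{strip} with $\delta=\epsilon^{3/4}$. Bound the second part, outside $\Z$, by \eqref{tail}. For bounded $\psi$ this gives
\begin{equation}\label{Dexp}
D_A(\psi)=\int_{\G}\int_1^{U(u)}\omega\,\psi(|y|)\,d\eta\,du-\ell_0(\psi)+\Ot(\epsilon^{5/4})\sup|\psi| .
\end{equation}
In the first integral, $1+|y|\ge(1+|u|)/C$. So, by the Cauchy--Schwarz inequality,
\begin{equation}\label{crude}
D_A(\psi)=\Ot(\epsilon)\qquad\text{uniformly over all $\psi$ with }|\psi(y)|\le(1+y^2)^{-q}.
\end{equation}

Now fix an even, infinitely differentiable $\psi$ with compact support not containing 0. We claim that, for every fixed $j$,
\begin{equation}\label{even}
\langle\psi\rangle=\mu\,\psi(\rho)+O(L^{-j}).
\end{equation}
Taylor expansion in \eqref{Dexp} gives
\[
D_A(\psi)=\epsilon\{\langle\psi\rangle-\mu\psi(\rho)\}+\Ot(\epsilon^{5/4}).
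\]
So it suffices to prove that $D_A(\psi)=O(\epsilon L^{-j})$.

Write $\psi(y)=(1+y^2)^{-q}\Psi\{y^2/(1+y^2)\}$, where $\Psi$ is infinitely differentiable on $[0,1]$. Let $\Psi_k$ be its Chebyshev truncation of degree $k=\lfloor c_1L\rfloor$, where $c_1>0$ is a small constant. By (F1) and \eqref{crude}, the contribution of $\Psi-\Psi_k$ to $D_A(\psi)$ is $O(\epsilon L^{-j})$ for every $j$. The Chebyshev coefficients of $\Psi$ are bounded, so the monomial coefficients of $\Psi_k$ have absolute sum at most $C^{k+1}$. By Lemma 1(b) and \eqref{M}, the contribution of $\Psi_k$ is at most $C^{k+1}M$ in magnitude. This is $O(\epsilon^{3/2})$ if $c_1$ is small enough, which proves \eqref{even}.

\medskip

\noindent{\sl Step 4: consequence of the sign restriction.} \ Fix an infinitely differentiable $\chi_1$ with values in $[0,1]$, compact support in $(3\rho/2,5\rho/2)$, and $\chi_1(2\rho)=1$. Put $\chi_2(u)=(u-2\rho)^2\chi_1(u)$. For $i=1,2$, let $\psi_i^{\rm e}$ and $\psi_i^{\rm o}$ be the even and odd parts of
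\[
y\mapsto\chi_i(y+\rho)-\chi_i(-y-\rho).
\]
They are supported in $\{\rho/2<|y|<7\rho/2\}$, and $\psi_i^{\rm e}(\rho)=\chi_i(2\rho)/2$.

Let $B(u)=w(u)-w(-u)$. Since $\G$ is symmetric, \eqref{sign} gives $B(u)\ge0$ for $u>0$. Set $j=4k_0+3$. By \eqref{even},
\[
\int B\chi_i\,du=\langle\psi_i^{\rm e}\rangle+\langle\psi_i^{\rm o}\rangle
=\tfrac12\mu\,\chi_i(2\rho)+\langle\psi_i^{\rm o}\rangle+O(L^{-j}).
\]
Suppose that $|\langle\psi_i^{\rm o}\rangle|\le L^{-j}$ for both values of $i$. Then $\int B\chi_1\,du=\mu/2+O(L^{-j})$ and $\int B\chi_2\,du=O(L^{-j})$. Split the first integral at $|u-2\rho|=\delta$, where $\delta=L^{-2k_0-1}$. Using $B\ge0$, we obtain
\[
\int B\chi_1\,du\le2\|w\|_2\sqrt{2\delta}+\delta^{-2}\int B\chi_2\,du=O(L^{-1/2}).
\]
This contradicts $\mu\ge1/C$. So one of the four odd functions $\pm\psi_1^{\rm o}$, $\pm\psi_2^{\rm o}$, which we now call $\psi$, satisfies
\begin{equation}\label{imb}
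\langle\psi\rangle<-L^{-j}.
\end{equation}

\noindent{\sl Step 5: improving the interval.} \ Let $\vartheta=\epsilon L^{-j-1}$. Form $A_1$ by adding $\vartheta\psi(u-\rho)$ to $U(u)$ on $\G$. This affects only $|u|<9\rho/2$, so the cutoff is respected. Let $\ell=D_A-D_{A_1}$. This functional involves only values $|y|\in I_0$. For $\varphi\in C^1(I_0)$ of norm at most 1, \eqref{good} gives
\[
\ell(\varphi)=-\vartheta\int_{\G}\psi(u-\rho)\,\varphi(|u-\rho|)\,du+\Ot(\vartheta\epsilon).
\]
The same integral taken over $\mathbb R$ vanishes, because $\psi$ is odd. Since $|\G^c|=O(\epsilon^{1/2})$, the norm of $\ell$ is $O(\vartheta\epsilon^{1/2})$.

By \eqref{good}, Lemma 3 applies to $A_1$, $\G$ and $\ell$. It yields an interval $A'$ with $D_{A'}(K_\gamma)\ge D_A(K_\gamma)\ge0$ for all $\gamma$. Thus $A'$ is valid. Moreover,
\begin{align*}
R(A')-R(A)&\le R(A_1)-R(A)+\ell(1)+\Ot(\vartheta\epsilon^{3/2})\\
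&=\int_{\G}\int_{U(u)}^{U(u)+\vartheta\psi(u-\rho)}\{1+P(u)-\omega(\eta)\}\,d\eta\,du+\Ot(\vartheta\epsilon^{3/2}).
\end{align*}
The integrand equals $\kappa\epsilon w(u)+O\{\vartheta+\epsilon^2w^2(u)+\epsilon^{3/2}\}$, and $\kappa\ge2$ for small $\epsilon$. So, by \eqref{imb},
\[
R(A')-R(A)\le\kappa\vartheta\epsilon\langle\psi\rangle+O(\vartheta^2)+\Ot(\vartheta\epsilon^{3/2})
\le-\epsilon^2L^{-2j-1}.
\]

Hence $R(A)\ge R_{\inf}+\epsilon^2L^{-2j-1}$. This inequality is trivial for the intervals excluded in Step 3 because $R(A)>R_{\inf}+\epsilon^2$. It therefore holds for every valid interval that satisfies \eqref{sign}. By \eqref{CR},
\[
\Gamma-\Gamma_+\ge\frac{\xi}{E(W)\,t\,L^{2j+1}} ,
\]
and the theorem follows with $k_*=2j+2$. \qed

\head{Appendix D: Proof of Corollary 2}

Both $\Gamma$ and $\Gamma_+$ are non-decreasing in $d$. They are bounded in $d$, since \eqref{dec2} gives $R(A)\ge R_0\ge-\int P\,du$ for valid $A$. Let $\Gamma_+^\infty$ be the supremum of $\Gamma_+$ over $d$. The bound in Theorem 2 is uniform in $d$, so there are a finite $d$ and a valid pair $(b,s)$ with gain greater than $\Gamma_+^\infty$. Let $A$ be the corresponding set.

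Choose infinitely differentiable pairs $(b_k,s_k)$ with the same cutoff, such that $b_k\to b$ and $s_k\to s$ almost everywhere and $\int_0^d|s_k-s|\,dx\to0$. Their gains converge to that of $(b,s)$. By dominated convergence, the corresponding sets $A_k$ satisfy
\[
\delta_k=\iint|\one_{A_k}-\one_A|\,\omega\,du\,d\eta\to0 .
\]
On the strip $|u|\le d_1$, the quantity $|y|$ is bounded, by $a_1$ say. Choose a compact interval of values of $|u|$ beyond $d_1$ on which $a_2\le|y|\le a_3$ for $1\le\eta\le2$, where $a_1<a_2<a_3$. By Lemma 1(a),
\[
D_{A_k}(K_\gamma)\ge-C\delta_k\min_{[a_2,a_3]}K_\gamma\qquad\text{for all }\gamma .
\]
Fix a smooth, non-negative, non-zero bump function supported on the chosen interval. Add it to $s_k(t|u|)$, multiplied by a large enough constant times $\delta_k$. For large $k$ this restores validity, with a larger but finite cutoff, and it changes the gain by $O(\delta_k)$. So, for large $k$, the resulting gain exceeds $\Gamma_+^\infty$. \qed

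\medskip
\begin{center}{\large\sl References}\end{center}

\rf HOFF, P.D. \& YU, C. (2019). Exact adaptive confidence intervals for linear regression coefficients. {\sl Electronic Journal of Statistics} {\bf 13}, 94--119.

\rf KABAILA, P. \& GIRI, K. (2009). Confidence intervals in regression utilizing prior information. {\sl Journal of Statistical Planning and Inference} {\bf 139}, 3419--3429.

\rf KABAILA, P. \& GIRI, K. (2013). Further properties of frequentist confidence intervals in regression that utilize uncertain prior information. {\sl Australian \& New Zealand Journal of Statistics} {\bf 55}, 259--270. (Our references to its parts follow arXiv:1111.2113.)

\rf KABAILA, P., GIRI, K. \& LEEB, H. (2010). Admissibility of the usual confidence interval in linear regression. {\sl Electronic Journal of Statistics} {\bf 4}, 300--312.

\rf KABAILA, P. \& RANATHUNGA, N. (2020). Confidence intervals in general regression models that utilize uncertain prior information. arXiv:2009.07464.

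\rf KABAILA, P. \& TISSERA, D. (2014). Confidence intervals in regression that utilize uncertain prior information about a vector parameter. {\sl Australian \& New Zealand Journal of Statistics} {\bf 56}, 371--383.

\rf MAINZER, R. \& KABAILA, P. (2019). ciuupi: an R package for computing confidence intervals that utilize uncertain prior information. {\sl The R Journal} {\bf 11}, 323--336.

\rf PRATT, J.W. (1961). Length of confidence intervals. {\sl Journal of the American Statistical Association} {\bf 56}, 549--567.

\rf PUZA, B. \& O'NEILL, T. (2006). Interval estimation via tail functions. {\sl Canadian Journal of Statistics} {\bf 34}, 299--310.

\rf TREFETHEN, L.N. (2013). {\sl Approximation Theory and Approximation Practice.} Philadelphia: SIAM.

\rf TSYBAKOV, A.B. (2009). {\sl Introduction to Nonparametric Estimation.} New York: Springer.

\rf YU, C. \& HOFF, P.D. (2018). Adaptive multigroup confidence intervals with constant coverage. {\sl Biometrika} {\bf 105}, 319--335.

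\end{document}
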